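# Subset Selection Within a Fixed Budget: Constant-Factor Prediction Error for Walk-Summable Covariances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of choosing variables to observe, subject to a budget, so as to minimize the mean squared error of a linear prediction. Our main result is a deterministic polynomial-time constant-factor approximation for the case in which the covariance matrix of the observation variables is walk-summable. This class contains all attractive Gaussian graphical models and all Markov models on trees. The variables may have arbitrary costs, the budget is never exceeded, and there may be any number of arbitrary variables to predict. The factor is very large, but it does not depend on the graph or the condition number. For unit costs, a simple stepwise search also achieves a constant factor.

For any non-singular covariance matrix, we obtain a factor linear in its spectral distance from the walk-summable class. Unless P = NP, this dependence is essentially optimal, and no constant factor is possible for second-order Markov processes, or for (possibly singular) instances with a submodular $R^2$ objective.

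**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Measurements cost money, time or energy, and usually only a few can be taken. A physician orders some of the available tests, and a sensor network wakes up some of its nodes. When the covariances are known from earlier studies, the choice is the *subset selection problem for regression*:

> Given the joint covariance matrix of observation variables $X_1,\dots,X_n$ and predictor variables $Z_1,\dots,Z_r$, costs $c_i$, and a budget $k$, find a set $S$ of cost at most $k$ minimizing $\mathrm{Err}(S):=\sum_t\min_\alpha \mathrm{E}\big[(Z_t-\sum_{i\in S}\alpha_iX_i)^2\big]$.

Das and Kempe [8] studied this problem for unit costs and one predictor. Since the error is inapproximable in general, they mostly approximated the error reduction $R^2$. But if the best subset explains 99.9% of the variance, a set explaining 63% is a good approximation for $R^2$, although its error is 370 times too large. For the error itself, their guarantees require nearly uncorrelated variables or a very special covariance structure. They asked for guarantees in more general cases, and specifically about Markov processes, metrics other than the line, and multiple predictors.

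With strongly correlated variables, the standard greedy methods fail. Let $X_0,N_1,\dots,N_m$ be independent with variance 1, and set $X_i=X_0+N_i$ and $Z=\sum_{i\ge1}X_i$. For $k=m$, only $\{1,\dots,m\}$ has error 0. For $k=1$, the variable $X_0$ has error $m$, while every other choice has error at least $(m-1)^2/2$. Thus no method producing nested subsets, such as Forward or Backward Regression, has a bounded ratio.

### 1.1 Our Results

The covariance matrix $C$ of the $X_i$ is *walk-summable* [21] if $C^{-1}$ remains positive definite when each off-diagonal entry is replaced by minus its absolute value. Examples include:

- models with non-negative partial correlations, such as Gaussian free fields on arbitrary graphs;
- models with a strictly diagonally dominant inverse covariance;
- non-singular Markov models on trees, with or without hidden variables.

Our main result (Section 3) is that **if $C$ is walk-summable, the error can be approximated within an absolute constant, for arbitrary costs and without exceeding the budget.** Nothing is assumed about the predictors. In particular, $R^2$ may be far from submodular. We also prove the following.

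1. For walk-summable $C$ and unit costs, a stepwise search changing at most two variables at a time achieves a constant factor. There is no PTAS unless P = NP (Section 4).
2. Every instance with non-singular $C$ has an $O(\omega(C))$ approximation, where $\omega(C)$ is the spectral distance from $C$ to the walk-summable class. It is at most the condition number, and can be arbitrarily smaller. The exponent of $\omega(C)$ is optimal unless P = NP (Section 5).
3. The main result covers exponentially decaying covariances on tree metrics. For second-order Markov processes, even an exponential factor is NP-hard (Section 6).
4. Excluding suppressor variables in the sense of Conger [7] yields a constant factor, if $C$ is non-singular and no coefficient of the full regression vanishes. Excluding them in the sense of [8] yields no factor at all, if $C$ may be singular and P ≠ NP (Section 7).

The constants in our proofs are far too large to be of practical significance, and we have not tried to optimize them.

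### 1.2 Related Work

Multiplicative bounds on the error are known for nearly orthogonal variables [8, 14]. For general matrices, the guarantees depend on eigenvalues, and typically concern $R^2$ [9] or use more than $k$ variables [3, 22]. Lin, Mirrokni and Woodruff [18] give evidence that the dependence on the condition number is unavoidable in general. Other algorithms exploit a tree-like graph of $C$ [4, 8] or of $C^{-1}$ [16, 20].

The closest work concerns Gaussian free fields, where certain error functions are supermodular [6, 19, 20]. Mahalanabis and Štefankovič [20] state a multiplicative bound on the error as a direct consequence of the standard greedy theorem, but that theorem controls only the error reduction. Kelner et al. [15] give statistical guarantees when the *joint* distribution of $X$ and $Z$ is walk-summable, and show that approximate submodularity fails in this class. We know of no published constant-factor approximation within the budget for walk-summable $C$, even for unit costs and one predictor.

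Several of our ideas come from $k$-median: reverse greedy deletion [5], the analysis of swaps [2], and the principle that the centers of a good solution can either be deleted cheaply or be matched to those of another good solution [10]. Kumar [17] approximated $k$-median with costs by LP rounding. Unlike a clustering cost, the regression error is not a sum of distances to nearest selected points, and contributions of opposite sign can cancel. We use electrical flows in place of the triangle inequality.

## 2. PRELIMINARIES

Let $V=\{1,\dots,n\}$. Variables have mean 0, covariances are rational, and costs are positive integers written in binary. We write $c(S)=\sum_{i\in S}c_i$, and $\mathrm{OPT}(k)$ for the least error at cost at most $k$. The residual of $Z$ after regression on $S$ is $\mathrm{Res}(Z,S)$. Every error is a rational number of polynomial bit length.

We write the proofs for one predictor. For several, all quantities that are linear in $Z$ become vectors in $\mathbb R^r$, and their products become inner products. Nothing else changes.

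For a symmetric matrix $\Theta$, let $\bar\Theta$ have the same diagonal, and off-diagonal entries $-|\Theta_{ij}|$. If $\bar\Theta\succ0$, then $\bar\Theta^{-1}$ is entrywise non-negative, and scaling by the positive vector $\bar\Theta^{-1}\mathbf 1$ makes $\Theta$ strictly diagonally dominant. Rescaling variables does not change errors. Hence, in Sections 2–4, **we assume that $C^{-1}$ is strictly diagonally dominant.** This property passes to principal submatrices and Schur complements, and thus to $\Theta[T]:=(C_T)^{-1}$ for every $T\subseteq V$.

Fix $T$ and $\Theta=\Theta[T]$. We write
$$d_i=\Theta_{ii},\qquad w_{ij}=|\Theta_{ij}|,\qquad w(i,U)=\sum_{j\in U-i}w_{ij},\qquad \|x\|^2=x^\top\Theta x .$$
Then $\Theta=\sum_a y_ay_a^\top$. The sum runs over *edges* $y_{ij}=\sqrt{w_{ij}}\,(\mathbf 1_i+\mathrm{sgn}(\Theta_{ij})\mathbf 1_j)$, one per unordered pair, and *loops* $y_{ii}=\sqrt{d_i-w(i,T)}\,\mathbf 1_i$. For $x$ supported on $U$,
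$$\sum_{i\in U}(d_i-w(i,U))x_i^2\le\|x\|^2\le\sum_{i\in U}(d_i+w(i,U))x_i^2\le 2\sum_{i\in U}d_ix_i^2.\tag{1}$$

Dominance also gives the *maximum principle*: if $\Theta x$ vanishes on $U$, then $\max_{U}|x_i|\le\max_{T\setminus U}|x_i|$. In particular, the rows of $\Theta_U^{-1}\Theta_{U,T\setminus U}$ have $\ell_1$ norm at most 1.

Let $\beta$ be the coefficients of $Z$ on $T$. For $U\subseteq T$, let $h^U=\Theta_U^{-1}\beta_U$, extended by zeros. By the normal equations, the coefficients of $Z$ on $T\setminus U$ are $\beta-\Theta h^U$. The loss $F(U):=\mathrm{Err}(T\setminus U)-\mathrm{Err}(T)$ satisfies
$$F(U)=\|h^U\|^2=\max_{\mathrm{supp}(x)\subseteq U}\frac{(\beta^\top x)^2}{\|x\|^2}=\min\Big\{\sum_a\phi_a^2:\ \sum_a\phi_ay_a=\beta\text{ on }U\Big\}.\tag{2}$$
The last form is Thomson's principle. Its optimal *flow* is $\phi_a=y_a^\top h^U$.

Call $U$ *light* if $w(i,U)\le d_i/2$ for all $i\in U$.

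**Lemma 2.1.** *If $U$ is light, then $F(U)\le2\sum_{i\in U}\beta_i^2/d_i$. Every subset of $T$ can be split into four light sets in polynomial time.*

**Proof.** The bound follows from (1) and (2). For the partition, two-color the elements in order, so that at most half of each element's weight to earlier elements goes to its own color. Do the same in reverse order, and intersect the two partitions. ∎

When comparing two sets $S$ and $O$, we always use the notation
$$T=S\cup O,\quad A=S\setminus O,\quad B=O\setminus S,\quad h=h^B,\quad e=F(B),\quad f=F(A).$$
Thus $\mathrm{Err}(S)=\mathrm{Err}(T)+e$ and $\mathrm{Err}(O)=\mathrm{Err}(T)+f$. By (1) and (2),
$$\sum_{s\in A}\beta_s^2/d_s\le2f,\qquad \sum_{s\in A}\sum_{o\in B}w_{so}h_o^2\le e.\tag{3}$$

**Lemma 2.2.** *The coefficients $\alpha$ of $Z$ on $S$ satisfy $\sum_{s\in A}\alpha_s^2/d_s\le3(\mathrm{Err}(S)+\mathrm{Err}(O))$.*

**Proof.** We have $\alpha_s=\beta_s-(\Theta h)_s$, and $(\Theta h)_s^2\le d_s\sum_ow_{so}h_o^2$ by Cauchy–Schwarz. By (3), the sum is at most $(\sqrt{2f}+\sqrt e)^2\le3(e+f)$. ∎

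## 3. WALK-SUMMABLE COVARIANCES

**Theorem 3.1.** *There are an absolute constant $K$ and a deterministic polynomial-time algorithm with the following guarantee. For walk-summable $C$ and arbitrary predictors, costs and budget $k$, it returns a set $S$ with $c(S)\le k$ and $\mathrm{Err}(S)\le K\cdot\mathrm{OPT}(k)$.*

The algorithm starts with all variables and alternates two operations. *Pruning* removes a constant fraction of the cost in excess of the budget, and multiplies the error by a constant. *Repair* restores the error, so that these losses do not accumulate. The key fact is that an expensive repair implies the existence of a good solution well below the budget. In that case, a constant number of further pruning steps finishes the job.

### 3.1 Pruning

**Lemma 3.2.** *Given $S$ and an integer $b\ge0$ with $\xi:=c(S)-b>0$, one can find in polynomial time a set $S'=\mathrm{Prune}(S,b)$ with $c(S')-b\le0.9\,\xi$ and $\mathrm{Err}(S')\le90(\mathrm{Err}(S)+\mathrm{OPT}(b))$.*

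We will replace variables of $S$ by cheaper sets that predict them well. For $s\in S$ and $L\subseteq V\setminus S$, define
$$\lambda_s(L)=\frac1{\mathrm{Var}[\mathrm{Res}(X_s,(S-s)\cup L)]}=\min\{\|x\|^2: x_s=1,\ x=0\text{ on }(S-s)\cup L\}.$$
The minimum can be evaluated in $\Theta[T]$ for any $T\supseteq S\cup L$.

**Lemma 3.3.** *Subject to an upper bound on $c(L)$, the function $\lambda_s(L)$ can be maximized within a factor 3 in polynomial time.*

**Proof.** Let $\Theta=C^{-1}$, and define $\bar\lambda_s$ by the same minimum for $\bar\Theta$. Its minimizers can be taken non-negative. Replacing two vectors by their entrywise minimum and maximum does not increase the sum of their values under the quadratic form $\bar\Theta$. Hence $\bar\lambda_s$ is submodular, and it is clearly monotone. We claim that
$$\bar\lambda_s(L)\le\lambda_s(L)\le\bar\lambda_s(L)+\lambda_s(\emptyset).$$

The first inequality follows from $|x|^\top\bar\Theta|x|\le x^\top\Theta x$. For the second, let $p$ attain $\lambda_s(\emptyset)$, let $q\ge0$ attain $\bar\lambda_s(L)$, and put $x_i=\mathrm{sgn}(p_i)\min(|p_i|,q_i)$. This vector is feasible for $\lambda_s(L)$, and $|x_i|\le|p_i|$. For $\sigma=\pm1$, distinguishing whether $p_i$ and $\sigma p_j$ have the same sign gives
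$$|x_i+\sigma x_j|\le\max(|p_i+\sigma p_j|,\ |q_i-q_j|).$$
Summing weighted squares over edges and loops proves the claim.

Sviridenko's algorithm [25] maximizes a non-negative monotone submodular function under a knapsack constraint within a factor $1-1/\mathrm e>1/2$. Let $L$ be its output for $\bar\lambda_s$. Every feasible $L^*$ then has $\lambda_s(L^*)\le2\bar\lambda_s(L)+\lambda_s(\emptyset)\le3\lambda_s(L)$. ∎

**Lemma 3.4.** *For any $S$ and $O$, there are disjoint sets $B_s\subseteq B$, for $s\in A$, with $\lambda_s(B_s)\ge d_s/2$.*

**Proof.** With $\Theta=\Theta[T]$, the matrix $H=-\bar\Theta_B^{-1}\bar\Theta_{B,A}$ is non-negative with row sums at most 1. So the sets $B_s=\{o:H_{os}>1/2\}$ are disjoint.

Let $U=B\setminus B_s$ and $v=(w_{so})_{o\in U}$. Entrywise, $\bar\Theta_UH_{U,s}\ge v$, and thus $\bar\Theta_U^{-1}v\le H_{U,s}\le1/2$. Passing to $\bar\Theta$ only lowers the minimum defining $\lambda_s$. Hence $\lambda_s(B_s)\ge d_s-v^\top\bar\Theta_U^{-1}v\ge d_s/2$. ∎

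**Proof of Lemma 3.2.** Let $Z_S=\sum_{s\in S}\alpha_sX_s$ be the regression of $Z$ on $S$. Give each $s\in S$ options $j=0,\dots,n$. Option 0 keeps $s$ and has penalty 0. Option $j\ge1$ is available if $c_s-j\xi/(2n)\ge0$. It replaces $s$ by the set $L$ that Lemma 3.3 finds for this budget, and has penalty $\alpha_s^2/\lambda_s(L)$. By dynamic programming, choose options $j_s$ with $\sum_sj_s\ge n$ and minimum total penalty $\Pi$.

To bound $\Pi$, let $O$ attain $\mathrm{OPT}(b)$. Then $\sum_{s\in A}(c_s-c(B_s))\ge\xi$. The choices
$$j_s=\min\big(n,\lfloor 2n(c_s-c(B_s))^+/\xi\rfloor\big)\qquad(s\in A)$$
therefore sum to at least $n$, and each non-zero choice leaves enough budget for $B_s$. Lemmas 3.3, 3.4 and 2.2 give $\Pi\le18(\mathrm{Err}(S)+\mathrm{Err}(O))$.

Let $L_s$ be the replacement chosen when $j_s>0$. Call such an $s$ *strong* if $\lambda_s(L_s)\ge2\lambda_s(\emptyset)$, and *weak* otherwise. We form five candidates.

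The first candidate replaces every strong $s$ by $L_s$. Let $T'$ be the union of $S$ and these sets. In $\Theta[T']$, a strong $s$ has $d_s\ge\lambda_s(L_s)$. It also has $w(s,S)\le\lambda_s(\emptyset)$, because each edge from $s$ to $S-s$ contributes its full weight to that minimum. So the strong variables form a light set. By Lemma 2.1, this candidate predicts $Z_S$ with error at most $2\Pi$.

For the other four, split the weak variables into four light sets of $\Theta[S]$, and delete one of them from $S$. In this matrix, $d_s=\lambda_s(\emptyset)>\lambda_s(L_s)/2$. So each of these candidates predicts $Z_S$ with error at most $4\Pi$.

The five savings in cost sum to at least $\xi/2$, so some candidate $S'$ saves at least $\xi/10$. Finally, $\mathrm{Err}(S')\le(\sqrt{\mathrm{Err}(S)}+\sqrt{4\Pi})^2\le90(\mathrm{Err}(S)+\mathrm{Err}(O))$. ∎

### 3.2 Comparing Two Subsets

Fix $S$ and $O$, and let $H=\Theta_A^{-1}\Theta_{A,B}$. For $o\in B$, the diagonal entry of the Schur complement $\Theta[O]$ is $d_o^*=d_o-\sum_{s\in A}\Theta_{os}H_{so}$. Call $o$ *loose* if $d_o^*\ge d_o/10$, and *anchored* otherwise. Thus an anchored variable is predicted much better by $T-o$ than by $O-o$.

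For anchored $o$, let $A_o=\{s\in A:|H_{so}|>4/5\}$. By the maximum principle, $|H_{so}|\le1$ and these sets are disjoint. Since $\sum_sw_{so}|H_{so}|>0.9\,d_o$, we have
$$w(o,B)<d_o/10,\qquad w(o,A_o)>d_o/2.\tag{4}$$
For $s\in A_o$, row $s$ of $\Theta_AH=\Theta_{A,B}$ gives $\frac45d_s<w_{so}+w(s,A)$. Hence
$$w(s,B-o)<d_s/5.\tag{5}$$

A *pairing* assigns to some of the anchored variables $o$ a partner $s(o)\in A_o$. Let $B_0$ be the set of paired variables, and $N=B\setminus B_0$. Define
$$G=\mathrm{Err}(S)-\mathrm{Err}(S\cup N),\qquad W=\sum_{o\in B_0}\big(\mathrm{Err}(S)-\mathrm{Err}(S-s(o)+o)\big).$$
The *price* of the pairing is $D=c(N)+\sum_{o\in B_0}(c_o-c_{s(o)})^+$.

**Lemma 3.5.** *Every pairing satisfies $\mathrm{Err}(S)\le60\,\mathrm{Err}(O)+28G+8W$.*

**Proof.** Let $m_o=d_o-w(o,B)$, $\|x\|_*^2=\sum_{o\in B_0}m_ox_o^2$, and $P=\|h\|_*^2$. By (1), $\|x\|_*\le\|x\|$ for $x$ supported on $B$. By (1) and (4), $\|x\|^2\le\frac32\|x\|_*^2$ for $x$ supported on $B_0$.

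Put $h'=h^{B_0}$. Since $\Theta(h-h')$ vanishes on $B_0$, we have $\|h-h'\|^2=e-\|h'\|^2=G$. Therefore
$$e=G+\|h'\|^2\le G+\tfrac32(\sqrt P+\sqrt G)^2\le7G+2P.\tag{6}$$

To bound $P$, fix $o\in B_0$ and $s=s(o)$. We turn the optimal flow for $B$ in (2) into a flow for $B-o+s$. First, cancel the flow on the loop at $o$ and on the edges from $o$ to $S$. This saves $m_oh_o^2$ and preserves the constraints on $B-o$.

Coordinate $s$ of $\sum_a\phi_ay_a$ is now $t_s=\sum_{o'\in B-o}\Theta_{so'}h_{o'}$. The loop and edges at $s$ that avoid $B-o$ carry no flow, and by (5) their total weight is at least $\frac45d_s$. We use them to supply the missing $\beta_s-t_s$, and obtain
$$F(B-o+s)\le e-m_oh_o^2+\tfrac54(\beta_s-t_s)^2/d_s.$$

By (5) and Cauchy–Schwarz, $t_s^2/d_s\le\frac15\sum_{o'}w_{so'}h_{o'}^2$. The partners are distinct, so summing over $B_0$ and using (3) yields
$$P\le W+\tfrac54\big(\sqrt{2f}+\sqrt{e/5}\big)^2\le W+\tfrac{15}2f+\tfrac38e.$$
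With (6), this gives $e\le60f+28G+8W$. Adding $\mathrm{Err}(T)$ to both $e$ and $f$ preserves the inequality. ∎

Next, we show that a high price certifies that $O$ can be made cheaper.

**Lemma 3.6.** *Let $E=\mathrm{Err}(S)+\mathrm{Err}(O)$, and let $\Delta_1$ be the total cost of the loose variables.*

*(a) Some $O_1\subseteq O$ has $c(O_1)\le c(O)-\Delta_1/4$ and $\mathrm{Err}(O_1)\le61E$.*

*(b) For $0<\epsilon\le1/5$, there are a pairing and a set $O'$ with $\mathrm{Err}(O')\le40E/\epsilon$ and*
$$(1-\epsilon)D\le5\,(c(O)-c(O'))+\epsilon\,(c(S)-c(O)).$$

**Proof.** (a) Split the loose variables into four light sets of $\Theta[O]$, and delete the most expensive one, $U$. Let $\gamma$ be the coefficients of $Z$ on $O$. By Lemma 2.1, the error grows by at most $2\sum_U\gamma_o^2/d_o^*\le20\sum_B\gamma_o^2/d_o$. By Lemma 2.2 with $S$ and $O$ exchanged, this is at most $60E$.

(b) Let $\theta=\epsilon/5$. For each anchored $o$, we choose $A_o'\subseteq A_o$ with $w(o,A_o')\ge\theta d_o$, as follows.

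- If some $s\in A_o$ has $w_{so}\ge\theta d_o$, pair $o$ with $s$, and let $A_o'=\{s\}$.
- Otherwise, leave $o$ unpaired and call it *spread*. Greedily form disjoint groups in $A_o$ whose weight to $o$ lies in $[\theta d_o,2\theta d_o)$. By (4), we get at least $(1/2-\theta)/(2\theta)\ge1/\epsilon$ groups. Let $A_o'$ be the cheapest, so that $c(A_o')\le\epsilon\,c(A_o)$.

Let $J$ contain the anchored $o$ with $c(A_o')<c_o$. Obtain $O_2$ from $O$ by replacing each $o\in J$ by $A_o'$. This saves $\Delta_2=\sum_{o\in J}(c_o-c(A_o'))$.

To bound its error, let $x$ be supported on $T\setminus O_2$, and let $x_J$ be its restriction to $J$. By (1), $\|x\|^2\ge\theta\sum_Jd_ox_o^2\ge\frac\theta2\|x_J\|^2$. So both $x_J$ and $x-x_J$ have norm at most $2\|x\|/\sqrt\theta$. They are supported on $B$ and $A$, respectively. By (2),
$$F(T\setminus O_2)\le\tfrac4\theta(\sqrt e+\sqrt f)^2\le\tfrac{40}\epsilon(e+f).$$
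Let $O'$ be the cheaper of $O_1$ and $O_2$. Then $\mathrm{Err}(O')\le40E/\epsilon$ and $\Delta_1+\Delta_2\le5(c(O)-c(O'))$.

By construction, $D\le\Delta_1+\Delta_2+\epsilon\sum_{o\text{ spread}}c(A_o)$. Since the $A_o$ are disjoint,
$$\sum_{o\text{ spread}}c(A_o)\le c(A)-\sum_{o\in B_0}c_{s(o)}\le c(A)-c(B)+D.$$
As $c(A)-c(B)=c(S)-c(O)$, the claim follows. ∎

### 3.3 Repair

The algorithm does not know $N$, so it must obtain the gain $G$ in another way. A *forward move* adds one arbitrary variable, and then runs some number of steps of cost-weighted Forward Regression. Each such step adds the variable with the largest error reduction per unit cost. There are at most $n^2$ forward moves from any set. The *gain* of a move is its error reduction.

**Lemma 3.7.** *Let $N$ be non-empty and disjoint from $S$, and $G=\mathrm{Err}(S)-\mathrm{Err}(S\cup N)$.*

*(a) Adding some set of at most two variables gains at least $G/|N|$.*

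*(b) There are $E_j,p_j\ge0$, for $j\in N$, with $\sum_jE_j=G$ and $\sum_jp_j=2c(N)$, such that the following holds. Whenever $E_j>0$, some forward move gains at least $E_j/4$, at a cost of at most $4p_j/E_j$ per unit of gain.*

**Proof.** Let $\Sigma$ be the covariance matrix of the variables $\tilde X_i=\mathrm{Res}(X_i,S)$, $i\in N$. Then $\Theta=\Sigma^{-1}$ is a principal submatrix of $\Theta[S\cup N]$. Decompose it into edges and loops $y_a$, and put $Y_a=y_a^\top\tilde X$. For any random variable $R$, the sum $\sum_a\mathrm{Cov}[R,Y_a]^2$ is the variance of the projection of $R$ onto the span of the $\tilde X_i$.

Define $\pi_{ij}=w_{ij}\Sigma_{ii}+\Theta_{ij}\Sigma_{ij}$ for $i\ne j$, and $\pi_{ii}=(d_i-w(i,N))\Sigma_{ii}$. The maximum principle gives $|\Sigma_{ij}|\le\Sigma_{ii}$, so these numbers are non-negative. Moreover,
$$\mathrm{Var}[Y_{ij}]=\pi_{ij}+\pi_{ji}\ \ (i\neq j),\qquad\mathrm{Var}[Y_{ii}]=\pi_{ii},\qquad\sum_j\pi_{ij}=(\Theta\Sigma)_{ii}=1.$$
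(This is a local form of Foster's theorem [11].)

Let $\hat Y_{ij}$ be $Y_{ij}$ scaled to variance 1, omitting edges of weight 0. Define $E_j(R)=\sum_i\pi_{ij}\mathrm{Cov}[R,\hat Y_{ij}]^2$. Then $\sum_jE_j(R)=\sum_a\mathrm{Cov}[R,Y_a]^2\le\mathrm{Var}[R]$. For $R=\mathrm{Res}(Z,S)$, the numbers $E_j:=E_j(R)$ sum to $G$. Adding $i$ and $j$ to $S$ gains at least $\mathrm{Cov}[R,\hat Y_{ij}]^2$, and the $\pi_{ij}$ sum to $|N|$. This proves (a).

For (b), let $\ell_j=\sum_i\pi_{ij}c_i$ and $p_j=c_j+\ell_j$. Suppose that $S'\supseteq S+j$ has gained less than $E_j/4$ over $S$, and let $R'=\mathrm{Res}(Z,S')$. Then $E_j(R-R')\le\mathrm{Var}[R-R']<E_j/4$. Since $\sqrt{E_j(\cdot)}$ is a seminorm, $E_j(R')>E_j/4$.

Adding $i$ to $S'$ gains at least $\mathrm{Cov}[R',\hat Y_{ij}]^2$. So some variable gains at least $E_j/(4\ell_j)$ per unit cost. Now start from $S+j$, and stop Forward Regression as soon as the total gain $\Phi$ reaches $E_j/4$. The added cost is at most $c_j+4\ell_j\Phi/E_j\le4p_j\Phi/E_j$. ∎

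A *repair step* considers all single swaps and forward moves that reduce the error by a fraction $g\ge1/(500n)$. It performs the one minimizing the change in cost divided by $g$.

**Corollary 3.8.** *If $\mathrm{Err}(S)>120\,\mathrm{Err}(O)$, then a repair step exists. It increases the cost by at most $1000\,gD$, where $D$ is the price of any pairing.*

**Proof.** Give the move for $j\in N$ in Lemma 3.7 value $E_j/4$ and price $p_j$. Give each improving swap of the pairing its gain as value, and price $(c_o-c_{s(o)})^+$. Each move gains at least its value, and its added cost per unit gain is at most its price divided by its value.

There are at most $n$ such moves. Their prices sum to at most $2D$, and by Lemma 3.5 their values sum to at least $\mathrm{Err}(S)/224$. Discarding values below $\mathrm{Err}(S)/(500n)$ leaves a total of at least $\mathrm{Err}(S)/500$. So some remaining move has a price-to-value ratio of at most $1000D/\mathrm{Err}(S)$. ∎

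### 3.4 The Algorithm

We try polynomially many guesses $\Gamma$, namely 0 and powers of two, one of which satisfies $\mathrm{OPT}(k)\le\Gamma\le2\,\mathrm{OPT}(k)$. For each guess:

1. Set $S=V$, and let $\tau$ be the least integer with $0.92^\tau c(V)<1$.
2. Repeat $\tau$ times: replace $S$ by $\mathrm{Prune}(S,k)$, and then perform repair steps while $\mathrm{Err}(S)>120\Gamma$. End this guess as soon as $c(S)\le k$, or a required repair step does not exist.
3. For each $v\in\{1,2,4,\dots\}$ with $v\le k$, start from the result of Step 2 and apply $\mathrm{Prune}(\cdot,k-v)$ until the cost is at most $k$.

The output is the best set of cost at most $k$ that was encountered.

**Proof of Theorem 3.1.** Repair steps reduce the error geometrically, and pruning reduces the excess cost geometrically. So the running time is polynomial.

Consider the correct guess, and let $O$ be optimal. By Corollary 3.8, the required repair steps exist. By Lemma 3.2, the error in Step 2 never exceeds $90\cdot121\,\Gamma=10890\,\Gamma$. We are thus done if Step 2 meets the budget. Assume instead that $\xi=c(S)-k$ stays positive throughout Step 2. For the analysis only, define
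$$u=k-\min\{c(S'):\mathrm{Err}(S')\le10^{12}\Gamma\}\ge0.$$

Before a repair step, apply Lemma 3.6(b) with $\epsilon=10^{-6}$. Both $O$ and $O'$ have error at most $10^{12}\Gamma$, so both cost at least $k-u$. Hence $(1-\epsilon)D\le5u+\epsilon(\xi+u)$, and so $D\le6u+2\epsilon\xi$. By Corollary 3.8, the step multiplies $\xi+3u/\epsilon$ by at most $1+2000\epsilon g$.

Within one round, the fractions $g$ sum to at most $\ln(10890/120)+1<6$. So the repair steps together multiply $\xi+3u/\epsilon$ by less than $1.02$. Including the pruning step, one round changes $\xi$ to at most
$$0.92\,\xi+60000\,u.$$
After $\tau$ rounds, $\xi<1+750000\,u$. Since $\xi$ is a positive integer, we get $u\ge1$ and $\xi\le750000\,u$.

In Step 3, consider the $v$ with $u/2<v\le u$. Then $\mathrm{OPT}(k-v)\le10^{12}\Gamma$. The excess over $k-v$ starts at no more than $1500001\,v$, so at most 140 pruning steps reduce it to $v$ or less, which meets the budget. Each of them multiplies $\mathrm{Err}(S)+10^{12}\Gamma$ by at most 91. The final error is therefore $O(\Gamma)$. ∎

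## 4. UNIT COSTS

For unit costs, a variant of the floating search heuristic [23] suffices. Like Pareto optimization [24], it remembers a good set of each size.

**Definition 4.1 (Floating Regression).** *Maintain a pool of sets, initially $\{\emptyset,V\}$, and let $S_j$ be a best set in the pool of size at most $j$. Let $\eta=1/(100n)$. While some $S'$ differs from some $S_j$ in at most two elements and has $\mathrm{Err}(S')<(1-\eta)\mathrm{Err}(S_{|S'|})$, add $S'$ to the pool.*

**Theorem 4.2.** *For walk-summable $C$ and unit costs, Floating Regression stops in polynomial time, with $\mathrm{Err}(S_k)=O(\mathrm{OPT}(k))$ for all $k$ simultaneously.*

We need one more lemma, about single deletions.

**Lemma 4.3.** *If $|S|>|O|$, then deleting some variable from $S$ increases the error by at most $3(\mathrm{Err}(S)+\mathrm{Err}(O))/(|S|-|O|)$.*

**Proof.** Let $M$ be the product of $\mathrm{diag}(d_A)^{-1}\Theta_{A,B}$ and $\Theta_B^{-1}\Theta_{B,A}$. Both factors have rows of $\ell_1$ norm at most 1. So $M$ has spectral radius at most 1 and rank at most $|B|$, whence $\mathrm{tr}\,M\le|B|$. Thus $\sum_{s\in A}(1-M_{ss})\ge|S|-|O|$.

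The diagonal entry of $\Theta[S]$ at $s$ is $(1-M_{ss})d_s>0$. So deleting $s$ increases the error by $\alpha_s^2/((1-M_{ss})d_s)$. Average these increases with weights $1-M_{ss}$, and apply Lemma 2.2. ∎

**Proof of Theorem 4.2.** Each addition to the pool lowers one of $n+1$ errors by a factor $1-\eta$, which bounds the running time. Let $e_i$ be the final error of $S_i$, with $e_i=e_n$ for $i>n$. For every set $O$ and every $i>|O|$,
$$e_{i-1}+\mathrm{Err}(O)\le\Big(1+\frac4{i-|O|}\Big)\big(e_i+\mathrm{Err}(O)\big).\tag{7}$$
This is trivial if $|S_i|<i$. Otherwise, it follows from Lemma 4.3 and the stopping rule.

Let $O$ be optimal for budget $k$, with error $\Gamma$, and suppose that $e_k>120\Gamma$. Let $j\ge k$ be the largest index with $e_j>120\Gamma$, and put $t=j+1-k\le n$. By (7), $e_j\le605\Gamma$ and $e_j-e_{j+2}\le8(e_j+\Gamma)/t$. By the stopping rule, adding at most two variables to $S_j$ gains at most $9e_j/t$, and a swap gains at most $\eta e_j$.

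Compare $S_j$ with $O$, and pair *every* anchored variable. Then $N$ is the set of loose variables, and $W\le e_j/100$. Lemma 3.5 gives $G\ge0.015\,e_j$, so Lemma 3.7(a) gives $|N|\ge t/600$. By Lemma 3.6(a), there is a set $O_1$ of error $O(\Gamma)$ with $u:=k-|O_1|\ge t/2400$. Applying (7) to $O_1$ for $i=k+1,\dots,j$ yields
$$e_k\le(1+t/u)^4\,(e_j+\mathrm{Err}(O_1))=O(\Gamma).\qquad∎$$

**Theorem 4.4.** *Unless P = NP, there is no PTAS for walk-summable $C$, even with unit costs and one predictor.*

**Proof.** Let $M$ be the adjacency matrix of a cubic graph, $C^{-1}=I-M/4$, and $Z=\sum_iX_i$. If $U$ spans $m$ edges, then $\mathrm{Err}(V\setminus U)=\mathbf 1^\top(I-M_U/4)^{-1}\mathbf 1\ge|U|+m/2$, with equality when $m=0$.

Let $a$ be the independence number. A $(1+\epsilon)$ approximation for $k=n-a$ gives at least $a$ vertices spanning at most $2\epsilon a$ edges, and hence an independent set of size $(1-2\epsilon)a$. Trying all $k$ gives a PTAS for independent set in cubic graphs, which is APX-hard [1]. ∎

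## 5. GENERAL COVARIANCE MATRICES

For non-singular $C$, let $\omega(C)$ be the infimum of all $\omega$ such that $C\preceq C'\preceq\omega C$ for some walk-summable $C'$. Multiples of the identity show that $\omega(C)$ is at most the condition number.

**Theorem 5.1.** *For non-singular $C$ and arbitrary predictors and costs, the error can be approximated within $O(\omega(C))$ in polynomial time. Unless P = NP, it cannot be approximated within $O(\omega(C)^{1-\epsilon})$ for any fixed $\epsilon>0$.*

**Proof.** For $t=1,\frac12,\frac14,\dots$, seek symmetric matrices $M,Q$ with
$$tC^{-1}\preceq M\preceq C^{-1},\qquad Q\succ0,\qquad Q\le\bar M\text{ entrywise}.$$
These constraints are convex. They imply $\bar M\succ0$, since $x^\top\bar Mx\ge|x|^\top Q|x|$.

Suppose that $t\le1/(4\omega(C))$. Take a walk-summable $C''$ between $C$ and $2\omega(C)C$, and let $\mu=\lambda_{\min}(C^{-1})/4$. Then $M=\frac12(C'')^{-1}+\mu I$ and $Q=\bar M-\frac{\mu}{2n}\mathbf 1\mathbf 1^\top$ satisfy all constraints with margin at least $\mu/(2n)$. So the ellipsoid method finds a walk-summable $C'=M^{-1}$ with $C\preceq C'\preceq8\omega(C)C$ in polynomial time.

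Let $\beta$ be the coefficients of $Z$ on $V$. Then $\mathrm{Err}(S)-\mathrm{Err}(V)$ is the minimum of $(\beta-\alpha)^\top C(\beta-\alpha)$ over $\alpha$ supported on $S$. With $C'$ in place of $C$, this minimum is the error function of a walk-summable instance, and it changes by a factor of at most $8\omega(C)$. Apply Theorem 3.1 to that instance.

For the lower bound, take an instance of Exact Cover by 3-Sets [13] with $3k$ elements and $n$ triples. Represent the elements by independent variables of variance 1, and let $Z$ be their sum. Let $X_i$ be the sum over triple $i$, plus independent noise of variance $\nu^2\le1$. An exact cover has error at most $k\nu^2$. If there is none, any $k$ triples miss an element, and have error at least 1. Since $\omega(C)\le(3n+1)/\nu^2$, a small enough inverse-polynomial $\nu$ proves the claim. ∎

## 6. MARKOV PROCESSES

If the graph of $C^{-1}$ is a forest, changing the signs of variables makes all its off-diagonal entries non-positive. Hence $C$ and its principal submatrices are walk-summable. In particular, Theorem 3.1 covers the covariances $a^{\mathrm{dist}(i,j)}$, $0<a<1$, for distinct points of any tree metric. These are marginals of a Markov process on the tree.

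The situation changes completely for the higher-order processes proposed in [8].

**Theorem 6.1.** *Consider non-singular processes $X_i=\gamma_iX_{i-1}+\gamma_i'X_{i-2}+Y_i$ with independent $Y_i$, unit costs, and one predictor. For every fixed $p$, it is NP-hard to approximate the error within $2^{n^p}$.*

**Proof.** We reduce from Subset Product [13]: given integers $a_1,\dots,a_m\ge2$ and $t\ge1$, is $t$ the product of some of the $a_i$? Let $\Lambda=\prod_ia_i$ and $0<\theta\le1/(2m\Lambda)$. Take independent variables $P_0,\dots,P_m$, where $P_0$ and $P_m$ have variance 1 and the others have variance $\theta^{-2}$. The process is
$$P_0,\ U_1,U_1',P_1,\ \dots,\ U_m,U_m',P_m,\qquad U_i=P_{i-1}-P_i,\quad U_i'=P_{i-1}-a_iP_i.$$
Here $U_i$ is its predecessor plus a new independent variable, while $U_i'$ and $P_i$ are linear combinations of their two predecessors. Let $Z=P_0+\theta\sum_{0<i<m}P_i-tP_m$ and $k=m$.

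Suppose that $t=\prod_ig_i$ with $g_i\in\{1,a_i\}$. Select the variables $P_{i-1}-g_iP_i$. Modulo their span, $Z$ is a multiple of $P_m$ with coefficient at most $\theta m\Lambda$ in absolute value. The error is thus at most $(\theta m\Lambda)^2$.

Now suppose that there is no such product. View $U_i,U_i'$ as parallel edges $\{i-1,i\}$, and $P_i$ as a loop at $i$. Any $m$ selected variables leave a component that is a tree. It is a path on an interval $[l,l']$, with edges $P_{i-1}-g_iP_i$. Put $q_i=\prod_{i<j\le l'}g_j\in[1,\Lambda]$. Then $R=\sum_{i=l}^{l'}q_iP_i/\mathrm{Var}[P_i]$ is uncorrelated with all selected variables, so the error is at least $\mathrm{Cov}[Z,R]^2/\mathrm{Var}[R]$.

If the interval contains neither 0 nor $m$, this ratio is $(\sum q_i)^2/\sum q_i^2\ge1$. Otherwise, the terms for $P_0$ and $P_m$ contribute a non-zero integer to the covariance. Then $|\mathrm{Cov}[Z,R]|\ge1/2$, and the ratio is at least $1/(4(m+1)\Lambda^2)$. Choosing $\theta$ exponentially small gives the gap.

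To make the process non-singular, add independent noise at each step of the recurrence. This cannot lower any error. A noise variance of polynomial bit length raises the error in the first case by at most $\theta^2$. ∎

## 7. SUPPRESSOR VARIABLES

Conger [7] calls a variable a *suppressor* if including it increases the absolute regression coefficient of another variable.

**Theorem 7.1.** *Let $C$ be non-singular, with one predictor. Suppose that in the regression on all variables, no coefficient is zero and no variable is a suppressor in Conger's sense. Then $C$ is walk-summable, so Theorem 3.1 applies.*

**Proof.** Rescale and change signs so that $\Theta=C^{-1}$ has unit diagonal and $\beta>0$. Suppose that $\Theta_{ij}>0$, with $\beta_i\ge\beta_j$. Deleting $j$ changes the coefficient of $i$ to $\beta_i-\Theta_{ij}\beta_j$, which lies in $(0,\beta_i)$ because $\Theta_{ij}<1$. So $j$ would be a suppressor. Hence $\bar\Theta=\Theta\succ0$. ∎

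The absence of conditional suppressors in the sense of [8] is instead equivalent to submodularity of $R^2$. It gives a $(1-1/\mathrm e)$ approximation for $R^2$, but does not help with the error.

**Theorem 7.2.** *For unit costs, one predictor and possibly singular $C$, deciding whether $\mathrm{OPT}(k)=0$ is NP-hard even when $R^2$ is submodular.*

**Proof.** Let $x_1,\dots,x_n\in\{0,1\}^m$ be the triples of an Exact Cover instance, with $m=3k$, and let $z=\mathbf 1$. There is an exact cover iff $z$ is in the span of $k$ of the $x_i$. Invertible linear maps preserve this property. We construct one after which the inner products define a submodular instance.

Let $M=(t^{ij})_{1\le i,j\le m}$, as in the rank extractors of [12]. Let $Y$ consist of $p$ independent columns from $x_1,\dots,x_n,z$. The determinant of the first $p$ rows of $MY$ is an integer polynomial in $t$, with coefficients at most $m^{2m}$ in absolute value. It is non-zero. Indeed, column operations make the last non-zero positions of the columns of $Y$ distinct, and then a unique term of the determinant has maximum degree. So for $t=m^{2m}+2$, all these determinants are non-zero integers.

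Let $\Lambda$ be an integer bound on the $m$th power of the lengths of $Mx_1,\dots,Mx_n,Mz$, and let $\delta=1/(2\Lambda^2)$. Apply the invertible map $\mathrm{diag}(1,\delta,\dots,\delta^{m-1})M$, which has polynomial bit length. By the Cauchy–Binet formula, the image of $Y$ spans a volume in $\delta^{p(p-1)/2}\cdot[1,\Lambda]$. So, after the map, the distance from $z$ to the span of $p$ independent vectors $x_i$ is either 0 or in $\delta^p\cdot[1/\Lambda,\Lambda]$.

Hence every variable that enlarges the span at least halves the error. It follows that
$$\mathrm{Err}(S+i)+\mathrm{Err}(S+j)\le\mathrm{Err}(S)+\mathrm{Err}(S+i+j),$$
since equality holds when $i$ or $j$ does not enlarge the span. This inequality is submodularity of $R^2$. ∎

## 8. CONCLUSIONS AND OPEN PROBLEMS

For walk-summable observation variables, strong correlations do not prevent a constant-factor approximation of the prediction error within the given budget. The main open problem is to determine the right constant. The gap between Theorems 3.1 and 4.4 is enormous, and we expect Floating Regression to perform far better than our analysis shows.

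It would also be interesting to replace the budget by a matroid constraint. Our pruning step relies on being able to add up savings made in different places, so new ideas seem necessary. Finally, Theorems 6.1 and 7.2 use exponentially large numbers. They leave open the approximability of these two classes when all numbers are polynomially bounded.
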